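# Hidden Games with Exceptions: A Hierarchy of Swap Regret Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hidden game problem of Buzaglo, Golowich and Hazan, the payoff matrix is $A_0+\rho A_1$, where $A_0$ gives a bonus to an unknown set of $r$ actions so that they beat all others. We determine what happens when each opponent action may award the bonus to $k\ge1$ further actions. The learner plays mixed strategies and observes the opponent's play. For fixed $r$, $k$ and $\rho\in(0,1)$, and in the worst case over the number of actions, the minimax swap regret is
$$\Theta\Big(\sqrt{T\log^{d}T}\Big),\qquad d=\Big\lceil \frac{k}{1-\rho}\Big\rceil-2 .$$
The rate $\sqrt T$ therefore survives only when $k=1$ and $\rho\le1/2$. The lower bound holds even if the learner knows the game. The upper bound needs only a weighted best-response oracle and payoff queries. For independent half-normal rewards outside a hidden set of constant payoff, we also find the exact noise level at which swap regret jumps from $\tilde O(\sqrt T)$ to $\tilde\Omega(T)$ as the number of actions tends to infinity.

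## 1 Introduction

A debater can choose among exponentially many arguments, of which few are any good. Buzaglo, Golowich and Hazan (2025) model this by a *hidden game*, in which an unknown set $R$ of $r$ actions beats the other $N-r$ against every opponent action. They state a swap regret bound of $O(\sqrt{Tr^3\log r})$, independent of $N$.

An argument that is usually poor may still be the right reply to one particular claim. Their model excludes this, and they suggest two relaxations: letting the good actions depend on the opponent's action, and allowing random rewards outside $R$. This leads to our question: *how far does the $\sqrt T$ guarantee extend when the dominance of the hidden set has exceptions?*

We allow each opponent action to have $k$ *exceptions*, which are actions outside $R$ that receive the same bonus as the hidden ones. Our contributions are:

- **A lower bound.** For fixed $r,k,\rho$, swap regret of order $\sqrt{T\log^dT}$ is unavoidable, where $d=\lceil k/(1-\rho)\rceil-2$. For growing $k$, the same construction rules out learning in $\mathrm{poly}(r,k,1/\varepsilon,\log N)$ rounds.
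- **A matching algorithm.** A deterministic algorithm that knows $k$ and $\rho$, but not $R$, attains this dependence on $T$. Its number of oracle calls is independent of $N$.
- **A threshold for random rewards.** Suppose hidden actions pay $1$ and the other payoffs are independent copies of $\min\{2,\sigma|Z|/\sqrt{2\ln N}\}$, with $Z$ standard normal. As $N\to\infty$, swap regret is $\tilde O(\sqrt T)$ for $\sigma<1$ and $\tilde\Omega(T)$ for $1<\sigma<2$. Dominance itself fails earlier, at $\sigma=1/\sqrt2$.

**Theorem 1.1** (Theorem 4.5, informal). *Fix $r,k\ge1$ and $\rho\in(0,1)$. Over hidden games with $k$ exceptions and any number of actions, the minimax swap regret is $\Theta(\sqrt{T\log^dT})$. If $d\ge1$ and $r\le T^{1/20}$, the dependence on $r$ is $\sqrt r$, up to a factor $\sqrt{\log 2r}$.*

| Exceptions | Range of $\rho$ | Swap regret, for fixed $r,k,\rho$ |
|---|---|---|
| $k=0$ (Buzaglo et al.) | $(0,1)$ | $O(\sqrt T)$ |
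| $k=1$ | $(0,1/2]$ | $\Theta(\sqrt T)$ |
| $k=1$ | $(1/2,2/3]$ | $\Theta(\sqrt{T\log T})$ |
| $k=1$ | $(2/3,3/4]$ | $\Theta(\sqrt T\log T)$ |
| any $k\ge1$ | $(0,1/(k+1)]$ | $\Theta(\sqrt{T\log^{k-1}T})$ |

*Table 1: Some of the rates. With a single exception, every exponent $d\ge0$ occurs for some $\rho$.*

The logarithms arise as follows. Once an action has been played for a long time, a rival that is better only briefly creates no regret against it. To reach this state, however, the learner must increase its use of the action gradually, by a bounded factor per rival. The adversary can thus present about $\log T$ rivals that the learner has to follow, and it can repeat the attack on each rival. The number of exceptions limits this recursion to depth $d$.

### 1.1 Related Work

**Hidden games and oracles.** The closest work is Buzaglo et al. (2025), which builds on Chen et al. (2024). We use their model and their idea of growing a candidate set by weighted best responses, a variant of the double oracle method (McMahan et al., 2003). Our proofs do not use their theorems. In unstructured games, best-response oracles do not suffice even for efficient external regret minimization (Hazan and Koren, 2016).

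**Swap regret in large games.** Blum and Mansour (2007) obtain swap regret $O(\sqrt{NT\log N})$ by running one external regret learner per action. Our algorithm does this on a forest of copies of actions, and chooses its play by a minimax step in the manner of Blackwell (1956). Dagan et al. (2024) and Peng and Rubinstein (2024) reach average swap regret $\varepsilon$ in $(\log N)^{\tilde O(1/\varepsilon)}$ rounds. Both also prove lower bounds. That of Peng and Rubinstein is $\Omega(\min\{T/\log T,\sqrt{N^{1-o(1)}T}\})$.

Our adversary borrows from their tree constructions. In particular, rewards that increase along a path and pairs of competing actions appear in Dagan et al. Their tree has depth growing with the number of actions, which a fixed number of exceptions cannot support. Our analysis concerns constant depth, where we show that the branching an adversary can exploit is of order exactly $\log T$.

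**Other kinds of structure.** Kwon and Perchet (2016) study external regret with sparse rewards. Lu et al. (2025) adapt to sparsity of the swap function, and Fishelson et al. (2025a) to low-dimensional payoffs. Swap regret lower bounds have been transferred to extensive-form games (Daskalakis et al., 2024) and to calibration (Fishelson et al., 2025b). Our reduction for random rewards is in the same spirit.

## 2 Preliminaries and Setting

**Repeated play.** The learner's payoff matrix is $A\in[0,2]^{N\times N}$. In round $t$ the learner chooses $x_t\in\Delta_N$ and then observes the opponent's strategy $y_t\in\Delta_N$. The reward vector is $\ell_t=Ay_t$. Define
$$\mathrm{Reg}_t(a\to b)=\sum_{\tau\le t}x_\tau(a)\big(\ell_\tau(b)-\ell_\tau(a)\big),\qquad \mathrm{SwapRegret}_T=\sum_a\max_b\mathrm{Reg}_T(a\to b).$$
Every term of the last sum is nonnegative. The *mass* of $a$ over a set of rounds is the sum of $x_t(a)$ over those rounds.

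### 2.1 Defining hidden games with exceptions

**Definition 2.1.** Let $r,k\ge1$ be integers and $\rho\in(0,1)$. The class $\mathcal G(r,k,\rho)$ consists of the matrices $A=A_0+\rho A_1$, of any size $N$, such that:

- $A_0\in\{0,1\}^{N\times N}$ and $A_1\in[0,1]^{N\times N}$;
- the rows of $A_0$ in some set $R$ of size $r$ are all ones;
- each column of $A_0$ has at most $k$ ones outside $R$, called its *exceptions*.

Setting $k=0$ would give the original model. We call the actions not in $R$ *outside* actions. Every reward vector $\ell=Ay$ of a game in this class satisfies
$$\ell\in[0,2]^N,\qquad \ell(i)\ge1\ \text{ for } i\in R,\qquad \sum_{b\notin R}(\ell(b)-\rho)_+\le k. \tag{2.1}$$
Indeed, these conditions are convex and hold for each column. Our upper bounds use only (2.1). Throughout,
$$s=\lceil k/(1-\rho)\rceil\ge k+1,\qquad d=s-2 .$$

Let $V_T(A)$ be the infimum, over deterministic learners that know $A$, of the worst-case swap regret. Let $V_T(r,k,\rho)$ be its supremum over $\mathcal G(r,k,\rho)$. Lower bounds on $V_T(A)$ also apply to randomized learners that face an oblivious opponent playing pure actions.

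**Observation 2.2.** *If a randomized learner has expected swap regret at most $W$ against every fixed sequence of columns, then $V_T(A)\le W$.*

*Proof.* Feed the learner independent samples $j_t\sim y_t$, and let $\bar x_t$ be the expectation of its strategy. This is a function of $y_1,\dots,y_{t-1}$. Since $j_t$ is independent of $x_t$, the gain of a fixed swap function on $(\bar x_t,y_t)_t$ equals its expected gain on $(x_t,j_t)_t$, which is at most $W$. ∎

### 2.2 Oracle model

Given weights $\omega_1,\omega_2,\ldots\in[0,1]$, a *leader at time $t$* is an action that attains
$$H_t=\max_b\sum_{\tau\le t}\omega_\tau\ell_\tau(b).$$
An *oracle learner* does not know $A$. It may request a leader for any weights, with ties broken arbitrarily. This is the weighted best response of Buzaglo et al. It may also query individual payoffs $\ell_t(b)$ and $A(b,j)$.

**Problem 2.3.** Determine the growth of $V_T(r,k,\rho)$ in $T$, and attain it by an oracle learner whose cost is independent of $N$.

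## 3 A Lower Bound for Hidden Games with Exceptions

**Theorem 3.1.** *Let $1\le h\le d$, $L\ge1$ and $T\ge rL^h$ be integers. Put*
$$z=\min\Big\{1,\frac k{h+1}\Big\},\qquad \delta=\frac{z+\rho-1}{h+2},\qquad Q=(1+2/\delta)^L .$$
*Then $\delta>0$, and some $A\in\mathcal G(r,k,\rho)$ with $N=O(hrL^h)$ satisfies*
$$V_T(A)\ \ge\ \frac{\delta}{700}\min\Big\{\sqrt{rL^hT},\ \frac{T}{r^5Q}\Big\}.$$
*The same holds for every larger $N$.*

Positivity of $\delta$ follows from $h+1\le s-1<k/(1-\rho)$. Note also that $(h+2)\delta\le\rho$.

**The game.** Take $r$ complete $L$-ary trees of depth $h$. The roots are the hidden actions $1,\dots,r$. Each node at depth $1,\dots,h-1$ is an outside action. Each leaf $w$ carries two outside actions, $w^+$ and $w^-$.

For a leaf $w$ of tree $i$ and $\xi\in\{-1,0,1\}$, define
$$\ell^{w,\xi}(b)=\begin{cases}1+\delta\big(1-(i-j)^2/r^2\big)&b\text{ is root }j,\\ 1+(g+1)\delta&b\text{ is the ancestor of }w\text{ at depth }g,\ 1\le g<h,\\ 1+(h+1\pm\xi)\delta&b=w^\pm,\\ 0&\text{otherwise.}\end{cases}$$
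Call the $h+1$ outside actions with nonzero reward *active*.

We realize $\ell^{w,\xi}$ as the average of $h+1$ columns. Order the active actions cyclically, and let the exception sets be the $h+1$ cyclic shifts of a set of $\min\{k,h+1\}$ of them. Each active action is then an exception in a fraction $z$ of these columns. In all of these columns, set $A_1$ equal to $(\ell^{w,\xi}(b)-z)/\rho$ on active actions, to $(\ell^{w,\xi}(b)-1)/\rho$ on roots, and to $0$ elsewhere. These entries lie in $[0,1]$, because all nonzero rewards lie in $[1,z+\rho]$.

For each action $b$ of the forest, add a column that pays $1$ on $R\cup\{b\}$ and $0$ elsewhere. Pad with zero rows and repeated columns to obtain a square matrix.

Fix a deterministic learner with swap regret at most $W>0$ on every sequence. When a leaf $w$ is the target of a regret, we mean the average of the regrets to $w^+$ and $w^-$. For every root $j$, every node $b$ and every $t\le T$,
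$$\mathrm{Reg}_t(j\to b)\le W. \tag{3.1}$$
Indeed, the opponent can preserve the regret from $j$ to any action of the forest until round $T$ by repeating the corresponding added column.

**The adversary.** Let $K=rL^h$, $n=\lfloor T/K\rfloor$, $T'=Kn\ge T/2$ and $\varepsilon=8W/T'$. For a node $v$ at depth $g$, the following procedure lasts exactly $T_v=nL^{h-g}$ rounds.

> **Algorithm 1: Run$(v)$**
>
> 1. If $v$ is a leaf, play $\ell^{v,\xi_t}$ for $n$ rounds, with independent uniform signs $\xi_t\in\{-1,1\}$.
> 2. Otherwise, for each child $c=c_1,\dots,c_L$ in order:
>    - Call Run$(c)$.
>    - If $v$ is not a root and now $\mathrm{Reg}(v\to c)>\varepsilon T_v$, then *mark* $v$. Play $\ell^{w,0}$ for the rest of the $T_v$ rounds, where $w$ is the last leaf that was run, and return.

The adversary runs the roots $1,\dots,r$ in order. In the last $T-T'$ rounds it plays the column that pays $1$ on $R$ and $0$ elsewhere. The next three lemmas hold for every outcome of the signs.

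**Lemma 3.2** (Marked calls are short). *$\sum_{v\text{ marked}}T_v\le T'/8$.*

*Proof.* Suppose $v$ is marked because of its child $c$. As long as the adversary keeps playing $\ell^{w,0}$, the child pays $\delta$ more than $v$. After that, both pay $0$ forever. Hence $\mathrm{Reg}_T(v\to c)>\varepsilon T_v$. Summing over marked nodes gives $\varepsilon\sum_vT_v\le W$. ∎

**Lemma 3.3** (Mass grows slowly). *An unmarked node $v$ at depth $1,\dots,h-1$ has mass at most $Q\varepsilon T_v/2$ during Run$(v)$. Each root has mass at most $5Qr^4W/\delta$ in the first $T'$ rounds.*

*Proof.* Let $v$ be a root, or an unmarked non-leaf node that is run. Let $S_i$ be its mass up to the end of Run$(c_i)$, and $S_0$ its mass before Run$(c_1)$. For a root we count from round $1$. For other nodes we count from the start of Run$(v)$, before which $v$ and its children all pay $0$.

At the end of Run$(c_i)$ we have $\mathrm{Reg}(v\to c_i)\le\beta$, where $\beta=W$ for a root by (3.1), and $\beta=\varepsilon T_v$ otherwise. The child $c_i$ pays $\delta$ more than $v$ during its own call, and at most $2$ less before it. Therefore
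$$\delta(S_i-S_{i-1})-2S_{i-1}\le\beta,\qquad\text{that is,}\qquad S_i+\tfrac\beta2\le\big(1+\tfrac2\delta\big)\big(S_{i-1}+\tfrac\beta2\big).$$
Thus $S_L\le Q(S_0+\beta/2)$. The first claim follows, since there $S_0=0$.

For root $j$, let $m^-,m^0,m^+$ be its masses before, during and after Run$(j)$, up to round $T'$. Before Run$(j)$, root $j-1$ pays at least $\delta/r^2$ more than $j$. So (3.1) gives $m^-\le r^2W/\delta$, and the recursion gives $m^-+m^0\le2Qr^2W/\delta$.

After Run$(j)$, root $j+1$ pays at least $\delta/r^2$ more than $j$, and earlier it pays at most $\delta$ less. So (3.1) gives $m^+\le r^2(W/\delta+m^-+m^0)$. For $j=1$ we have $m^-=0$, and for $j=r$ we have $m^+=0$. Adding the bounds proves the second claim. ∎

**Lemma 3.4** (The learner must play the leaves). *Let $X$ be the sum over leaves $w$ of the mass of $w^+$ and $w^-$ during Run$(w)$. If $W\le\delta T/(700r^5Q)$, then $X\ge T'/4$.*

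*Proof.* Write $T'=X_R+X_0+X_1$, where the three terms are the masses on roots, on inactive outside actions and on active actions in the first $T'$ rounds.

Consider swapping every outside action to root $1$. This gains at least $1$ per unit of inactive mass and loses at most $1$ per unit of active mass. It loses nothing after round $T'$. Hence $X_0-X_1\le W$, and so $X_1\ge(T'-X_R-W)/2$.

Each of the first $T'$ rounds lies either in the call of a marked node, or in the call of a leaf with no marked ancestor. Lemmas 3.2 and 3.3 therefore give
$$X_1\le T'/8+4(h-1)QW+X,\qquad X_R\le5Qr^5W/\delta .$$
Using $h\le1/\delta$, we obtain $X\ge3T'/8-7Qr^5W/\delta\ge T'/4$. ∎

*Proof of Theorem 3.1.* We may assume the hypothesis of Lemma 3.4, since otherwise $W$ already exceeds the claimed bound.

Fix one of the $2K$ leaf actions $a=w^\pm$. Let $u_t=x_t(a)$ if round $t$ belongs to Run$(w)$, and $u_t=0$ otherwise. Then $u_t\in[0,1]$ is determined by the earlier signs, and it vanishes outside a fixed interval of $n$ rounds. Put
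$$Z_a=\sum_tu_t\xi_t,\qquad \nu_a=\frac1n\,\mathbb E\sum_tu_t .$$
The two actions of $w$ pay the same outside Run$(w)$, so $\mathrm{Reg}_T(w^\pm\to w^\mp)=\mp2\delta Z_a$.

We have $\mathbb EZ_a=0$ and $\mathbb EZ_a^2=\mathbb E\sum_tu_t^2\ge\nu_a^2n$. The $i$-th increment raises the fourth moment by at most $6(i-1)+1$, so $\mathbb EZ_a^4\le3n^2$. By Hölder's inequality,
$$\mathbb E|Z_a|\ge\frac{(\mathbb EZ_a^2)^{3/2}}{(\mathbb EZ_a^4)^{1/2}}\ge\nu_a^3\sqrt{n/3}.$$
The positive and negative parts of $Z_a$ both have mean $\mathbb E|Z_a|/2$. By Lemma 3.4, the average of the $\nu_a$ is at least $1/8$. Convexity of the cube now gives
$$W\ge\delta\sum_a\mathbb E|Z_a|\ge\frac{2K\delta}{512}\sqrt{\frac n3}\ge\frac{\delta\sqrt{KT}}{256\sqrt6}\ge\frac{\delta\sqrt{KT}}{700}.\qquad∎$$

**Corollary 3.5** (Many exceptions). *If $2\le T<2^k$, then $V_T(1,k,\rho)\ge c\rho^3T/\log^3T$ for an absolute constant $c>0$. The hard game has $O(T\log T)$ actions and $O(\log T)$ nonzero entries per column.*

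*Proof.* Take $r=1$, $L=2$ and $h=\lfloor\log_2T\rfloor\le k-1\le d$. Then $\delta=\rho/(h+2)$, $Q\le9/\delta^2$ and $\sqrt{2^hT}\ge T/2$. ∎

Thus average swap regret of order $(\rho/k)^3$ can require $2^k$ rounds, in games with $\log N=O(k)$. For unrestricted games the bound of Peng and Rubinstein is stronger. The point of the corollary is that logarithmically many exceptions suffice.

## 4 Swap Regret Minimization with Exceptions

We now match the lower bound. The algorithm grows a forest in which the children of a node are leaders of that node's own history. Two facts about games satisfying (2.1) control its branching and its depth.

**Lemma 4.1** (Leaders). *Fix weights $\omega_t\in[0,1]$ and let $m_t=\sum_{\tau\le t}\omega_\tau$.*

*(a) For each $M>0$, at most $2s$ outside actions are leaders at times with $M\le m_t<2M$.*

*(b) If $t_0<t_1$ and $b$ is a leader at time $t_1-1$, then $H_{t_1}-H_{t_0}\le2+\sum_{t_0<t\le t_1}\omega_t\ell_t(b)$.*

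*Proof.* (a) A leader $b$ at such a time $t$ earns at least as much as a hidden action. Hence $\sum_{\tau\le t}\omega_\tau(\ell_\tau(b)-\rho)_+\ge(1-\rho)M$. These sums are nondecreasing in $t$. At the last such time, their total over outside actions is at most $2kM$.

(b) We have $H_{t_1}\le H_{t_1-1}+2$ and $H_{t_0}\ge\sum_{t\le t_0}\omega_t\ell_t(b)$, and rewards are nonnegative. ∎

The depth is controlled by a strategy with a guaranteed reward. Any hidden action would serve, but an oracle learner may never see one. We therefore allow a substitute.

Let $\theta_1=\rho+k/(s+1)<1$. A *floor* is a pair $(q,\theta)$ with $q\in\Delta_N$ such that either $\theta=1$, or $\theta=\theta_1$ and $\mathrm{supp}(q)\cap R=\emptyset$. It *holds* for $\ell$ if $\langle q,\ell\rangle\ge\theta$, and *fails* otherwise.

**Fact 4.2.** *If a floor holds for a vector $\ell$ satisfying (2.1), then any $s$ distinct actions not in $R\cup\mathrm{supp}(q)$ have total reward at most $s\theta$.*

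*Proof.* If $\theta=1$, the total is at most $s\rho+k\le s$. Otherwise, add an action of $\mathrm{supp}(q)$ with reward at least $\theta$. The resulting $s+1$ outside actions have total reward at most $(s+1)\rho+k=(s+1)\theta$. ∎

**The forest.** The algorithm takes a floor $(q,\theta)$, a set $B\supseteq\mathrm{supp}(q)$, and a membership test for some set $R'\supseteq R$. Put $G=2s$ and $\lambda=\ln(|B|+3s)$.

Each node $v$ has a label $a_v\in[N]$ and a mass $m_v$, the total probability it has received so far. Initially there is one root for each label in $B$. Let $P_v$ be the set of labels of the non-root nodes on the path to $v$, including $v$. Nodes at depth at most $d$ are *inner*, and nodes at depth $d+1$ are *terminal*. Nodes are assigned a comparator set $C_v$ and a margin $\mu_v$ as follows.

- An inner node is *asleep* while $m_v<\lambda$. Afterwards it is *awake*, and its *epoch* is the $M\in\{\lambda,2\lambda,4\lambda,\dots\}$ with $M\le m_v<2M$. Its children created in this epoch are *current*. Set
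$$C_v=B\cup P_v\cup\{\text{labels of current children}\},\qquad\mu_v=G\sqrt{\lambda/M}.$$
- A terminal node $v$ keeps the margin that its parent had when $v$ was created. Set $C_v=B\cup P_v\cup\{\star_v\}$, where $\star_v$ is a fictitious action with reward
$$\ell(\star_v)=s\theta-\sum_{b\in P_v}\ell(b).$$

Let $x_t(v)$ be the probability of node $v$ in round $t$. Each awake or terminal node runs Hedge on $C_v$, with gains $x_t(v)(\ell_t(b)-\ell_t(a_v))$ and learning rate $\mu_v/G^2$. With $p_v$ its current distribution, define the affine functions
$$f_v(\ell)=\sum_{b\in C_v\setminus\{a_v\}}p_v(b)\big(\ell(b)-\ell(a_v)+\mu_v\big),\qquad F_v=\begin{cases}0&v\text{ asleep},\\ f_v-2\mu_v&v\text{ awake},\\ f_v&v\text{ terminal}.\end{cases}$$
We suppress their dependence on the round. Terminal nodes receive no allowance of $2\mu_v$ per unit of mass. This is what gives the exponent $d$ for a forest of depth $d+1$.

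> **Algorithm 2: Forest$(B,q,\theta,R')$.** In each round $t$:
>
> 1. Choose a distribution $x_t$ on nodes such that $\sum_vx_t(v)F_v(\ell)\le0$ for all $\ell\in[0,2]^N$ with $\langle q,\ell\rangle\ge\theta$. Play the induced distribution on labels.
> 2. If the floor fails for $\ell_t$, stop. Otherwise update the masses and the Hedge instances.
> 3. For each awake node, and each terminal node of positive mass, obtain a leader $b_v$ for the weights $(x_\tau(v))_{\tau\le t}$. If some $b_v$ lies in $R'\setminus B$, stop and report it.
> 4. For each awake node $v$, update its epoch and $C_v$. If then $b_v\notin C_v$, create a child labelled $b_v$. Restart its Hedge instance if it entered a new epoch or gained a child.

By steps 3 and 4, the non-root labels on any path are distinct and lie outside $R\cup B$. In particular, $|P_v|=s-1$ for terminal $v$.

**Lemma 4.3** (Feasibility). *The distribution in step 1 exists.*

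*Proof.* By the minimax theorem, it suffices to find, for each $\ell$ in question, a node with $F_v(\ell)\le0$. Start at the root with the largest reward, which is at least $\theta$. While the present node $v$ is awake and has a current child whose reward exceeds $\ell(a_v)+\mu_v$, move to that child. At each node $v$ visited, every action in $B\cup P_v$ pays at most $\ell(a_v)$.

If the walk ends at a node that is asleep, then $F_v(\ell)=0$. If it ends at an awake node, every comparator pays at most $\ell(a_v)+\mu_v$, so $f_v(\ell)\le2\mu_v$.

Suppose it ends at a terminal node $w$ with parent $v$. Since $w$ is current, $\mu_w=\mu_v$. All $s-1$ actions in $P_w$ pay at least $\theta$, so $\ell(\star_w)\le\theta\le\ell(a_v)$. Every comparator other than $a_w$ thus pays at most $\ell(a_v)<\ell(a_w)-\mu_w$. Hence $f_w(\ell)\le0$. ∎

**Lemma 4.4** (Swap regret of Algorithm 2). *Assume (2.1). If Algorithm 2 does not stop in its first $\tau\le T$ rounds, then*
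$$\mathrm{SwapRegret}_\tau\le90s^2\sqrt{\lambda|B|\Lambda^d\tau},\qquad\text{where }\Lambda=2s\log_2(2T).$$

*Proof.* Let $E_v=\max_{b\in[N]}\sum_{t\le\tau}x_t(v)(\ell_t(b)-\ell_t(a_v))$. The swap regret is at most $\sum_vE_v$, since this sum lets nodes with the same label swap differently.

By Lemma 4.1(a), a node gains at most $2s$ children per epoch. Hence $\ln|C_v|\le\lambda$, and each node has at most $\Lambda$ children. There are therefore at most $2|B|\Lambda^d$ inner nodes.

Consider one Hedge instance, with margin $\mu_v=G\sqrt{\lambda/M}$, rate $\eta=\mu_v/G^2$ and gains $g_t$. Every comparator, including $\star_v$, satisfies $|\ell_t(b)-\ell_t(a_v)|\le G$. Thus $\eta|g_t(b)|\le1$ and $\eta g_t(b)^2\le x_t(v)\mu_v$, while $g_t(a_v)=0$. The usual potential argument, with $e^u\le1+u+u^2$ for $u\le1$, gives for every $b\in C_v$
$$\sum_tg_t(b)\le\frac\lambda\eta+\sum_t\sum_{b'}p_v(b')\big(g_t(b')+\eta g_t(b')^2\big)\le G\sqrt{\lambda M}+\sum_tx_t(v)f_v(\ell_t). \tag{4.1}$$
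The sums range over the lifetime of the instance.

*Terminal nodes.* Let $w$ be a terminal node of positive mass, created in its parent's epoch $M$. Let $b$ be its leader after round $\tau$. If $b\notin B\cup P_w$, then $b\notin R$, since the algorithm did not stop. Fact 4.2 applied to $P_w\cup\{b\}$ then gives $\ell_t(b)\le\ell_t(\star_w)$ in every round. In either case, (4.1) yields
$$E_w\le G\sqrt{\lambda M}+\sum_tx_t(w)F_w(\ell_t).$$
We charge the first term to epoch $M$ of the parent.

*Inner nodes.* Let $m_v$ now denote the final mass. The rounds that begin with $v$ asleep contribute at most $2\min\{m_v,2\lambda\}\le3\sqrt{\lambda m_v}$ to $E_v$.

Split the other rounds into the lifetimes $(t_0,t_1]$ of the Hedge instances of $v$. By step 4, the leader obtained after round $t_1-1$ is a comparator of that instance. By Lemma 4.1(b) and (4.1), the regret of $v$ grows during this lifetime by at most
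$$2+G\sqrt{\lambda M}+\sum_{t_0<t\le t_1}x_t(v)\big(F_v(\ell_t)+2\mu_v\big).$$

An epoch $M$ contains at most $2s+1$ lifetimes, adds mass at most $2M$, and is charged for at most $2s$ terminal children. Apart from the $F$ terms, its total cost is at most
$$\big(2(2s+1)+4+2s\big)G\sqrt{\lambda M}\le18s^2\sqrt{\lambda M}.$$
The epochs of $v$ double and are at most $m_v$. Its total cost, including the time asleep, is thus at most $63s^2\sqrt{\lambda m_v}$. Summing over nodes,
$$\sum_vE_v\le63s^2\sum_{v\text{ inner}}\sqrt{\lambda m_v}+\sum_{t\le\tau}\sum_vx_t(v)F_v(\ell_t).$$
The last sum is nonpositive by step 1. Cauchy–Schwarz and $\sum_vm_v=\tau$ complete the proof. ∎

### 4.1 Main Result

**Theorem 4.5.** *Fix $k\ge1$ and $\rho\in(0,1)$, and let $d=\lceil k/(1-\rho)\rceil-2$. For each fixed $r\ge1$, as $T\to\infty$,*
$$V_T(r,k,\rho)=\Theta\Big(\sqrt{T\log^dT}\Big).$$
*If $d\ge1$, there are $c,C,T_0>0$, depending only on $k$ and $\rho$, such that for all $T\ge T_0$ and $r\le T^{1/20}$,*
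$$c\sqrt{rT\log^dT}\ \le\ V_T(r,k,\rho)\ \le\ C\sqrt{r\log(2r)\,T\log^dT}.$$

*Proof.* For the upper bounds, run Algorithm 2 with $B=R'=R$ and the floor $(e_i,1)$ for some $i\in R$. It never stops, so Lemma 4.4 applies.

For the lower bound with $d\ge1$, apply Theorem 3.1 with $h=d$ and
$$L=\Big\lfloor\frac{\ln T}{8\ln(1+2/\delta)}\Big\rfloor .$$
Then $Q\le T^{1/8}$. For large $T$ we have $L\ge1$, $T\ge rL^d$ and $T/(r^5Q)\ge T^{5/8}\ge\sqrt{rL^dT}$. This gives the claim.

For $d=0$, let all hidden actions pay $1+\rho/2$. Let one outside action pay $1$ or $1+\rho$ according to a fair coin, and let the others pay $0$. The learner earns at most $(1+\rho/2)T$ in expectation, and the best fixed action earns $\Omega(\rho\sqrt T)$ more. ∎

### 4.2 Efficient Implementation

It remains to remove the knowledge of $R$. The next lemma is proved in Appendix A.

**Lemma 4.6** (Finding a floor). *Under (2.1), an oracle learner can maintain a floor that changes only after it fails, fails at most $\mathrm{poly}(s)$ times in total, and always has support of size $\mathrm{poly}(s)$.*

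**Theorem 4.7.** *There is a deterministic oracle learner, given only $k$ and $\rho$, such that in every game satisfying (2.1) and for every $T$,*
$$\mathrm{SwapRegret}_T\le\mathrm{poly}(s)\cdot r\sqrt{\log(2r)\,T\,(2s\log_22T)^d}.$$
*Each round uses $\mathrm{poly}(T)$ oracle calls, payoff queries and arithmetic operations, and solves one linear program of size $\mathrm{poly}(T)$.*

*Proof.* Let $R'=\{b:A(b,1)\ge1\}$. Membership costs one query, and (2.1) gives $R\subseteq R'$ and $|R'|\le r+s$.

Start with $U=\emptyset$. Run Algorithm 2 with the floor of Lemma 4.6 and $B=U\cup\mathrm{supp}(q)$. Whenever it stops, update the floor or add the reported action to $U$, and start a new run.

Both the number of runs and $|B|$ are at most $J=r+\mathrm{poly}(s)$. The stopping rounds cost at most $2\min\{J,T\}\le2\sqrt{JT}$ in total. Swap regret is subadditive over time intervals, so Lemma 4.4 and Cauchy–Schwarz over the runs give the bound.

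Each round adds at most one element to $B$. At most $T$ nodes are awake, and each gains at most one child per round. The forest therefore has $O(T^2)$ nodes. Step 1 involves only the coordinates of $\ell$ that are labels, and dualizing the maximization over $\ell$ turns it into a linear program. ∎

**Remark 4.8** (General games). Suppose $r$ and $T$ are known, and let $W$ be the bound of Theorem 4.7. The algorithm is well defined in every game with payoffs in $[0,2]$, since Lemma 4.3 does not use (2.1). One can monitor external regret with the oracle and, if it exceeds $W$, switch to Follow-the-Perturbed-Leader (Kalai and Vempala, 2005), using the smooth oracle of Buzaglo et al. Under (2.1) the switch never occurs. In any game, the expected external regret against an oblivious opponent is $O(W+\sqrt{T\log N})$.

## 5 Random Rewards outside the Hidden Set

Fix $r\ge1$ and $\sigma\in(0,2)$. For $b\notin R$, let
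$$A(b,j)=\min\Big\{2,\ \frac{\sigma|Z_{bj}|}{\sqrt{2\ln N}}\Big\},$$
where the $Z_{bj}$ are independent standard normal variables. Each entry exceeds $1$ with probability $N^{-1/\sigma^2+o(1)}$. Once $\sigma>1/\sqrt2$, polynomially many outside actions therefore pay more than $1$ in some column. Learning nevertheless stays easy until $\sigma=1$.

**Theorem 5.1.** *Each of the following holds with probability tending to one as $N\to\infty$.*

*(a) Let $\sigma<1$, and let the hidden payoffs be arbitrary in $[1,2]$. Then an oracle learner has swap regret at most $C_{r,\sigma}\sqrt{T\log^{d_\sigma}T}$ for all $T\ge2$, where $d_\sigma$ depends only on $\sigma$.*

*(b) Let $1<\sigma<2$, let all hidden payoffs equal $1$, and fix $T\ge2$. Then $V_T(A)\ge c_\sigma T/\log^8T$, where $c_\sigma>0$ depends only on $\sigma$.*

The proof, given in Appendix A, derives (a) from Theorem 4.7 and (b) from Corollary 3.5.

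## 6 Discussion

A bounded number of exceptions preserves two features of hidden games: swap regret independent of $N$, and efficient learning from best responses. It generally does not preserve the rate $\sqrt T$. The governing quantity is $s-1$, the number of outside actions that can simultaneously pay more than $1$. Each of them after the first costs a factor of $\sqrt{\log T}$.

**Limitations.** Our constants in $k$ and $\rho$ do not match, and the hard game depends on the horizon. A factor $\sqrt{\log2r}$ separates the minimax bounds, and the oracle learner loses a further factor $\sqrt r$. The external regret in Remark 4.8 is $O(\sqrt{T\log N})$ only when $\log N$ is at least of order $W^2/T$. We do not treat bandit feedback or the critical noise level $\sigma=1$.

## A Deferred Analysis

### Proof of Lemma 4.6

Put $\zeta=1-\theta_1$. Since $1\le k\le s(1-\rho)$, we have $\zeta\ge(1-\rho)/(s+1)\ge1/(s(s+1))$.

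Keep a pool $\Pi$ of actions and a list of reward vectors, both initially empty. To *test* an action $b$, use the floor $(e_b,1)$ until it fails. If it does, add $b$ to $\Pi$ and start a new Hedge instance on $\Pi$ with rate $\zeta$. A hidden action never fails its test, so $\Pi\cap R=\emptyset$.

Begin by testing action $1$. When no test is running, use the floor $(q,\theta_1)$, where $q$ is the Hedge distribution. When this floor fails, append $\ell_t$ to the list and feed it to Hedge. Then obtain a leader of the list with unit weights, and test it if it is not in $\Pi$.

At any time, let $n$ be the length of the list and $p=|\Pi|$. The number of failures so far is $n+p$. If $n=0$ then $p\le1$, so assume $n\ge1$. Lemma 4.1(a) gives
$$p\le1+2s\log_2(2n).$$

The Hedge instances split the list into at most $p$ segments. In each segment, the pool contains a leader of the list just before the segment's last entry. On $n'$ vectors with entries in $[0,2]$, Hedge with rate $\zeta$ has regret at most $(\ln p)/\zeta+\zeta n'/2$.

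On each vector of the list, Hedge earns less than $\theta_1$, while a hidden action earns at least $1$. Summing Lemma 4.1(b) over the segments gives
$$n\le\theta_1n+\frac{\zeta n}2+p\Big(2+\frac{\ln p}\zeta\Big).$$
Hence $n\le2p(2+\ln p)/\zeta^2$. Together with the bounds on $p$ and $\zeta$, this forces $n+p\le\mathrm{poly}(s)$. ∎

### Proof of Theorem 5.1

**(a)** Fix $\rho\in(\sigma,1)$. An outside entry exceeds $\rho$ with probability at most $N^{-\rho^2/\sigma^2}$. The probability that some column has $k_0$ such entries is at most $N^{1+k_0(1-\rho^2/\sigma^2)}$, which tends to zero for a constant $k_0=k_0(\sigma)$. If no column does, then (2.1) holds with $k=2k_0$, and Theorem 4.7 applies.

**(b)** Take the game of Corollary 3.5 with $\rho=1/2$ and any $k>\log_2T$. Divide its payoffs by the largest column sum, which is $O(\log T)$. This gives a problem with $m=m(T)$ actions and reward vectors $u\ge0$ satisfying $\|u\|_1\le1$. Every deterministic learner for it has swap regret at least $cT/\log^4T$ on some sequence.

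Fix $m+1$ columns of $A$, indexed $0,\dots,m$, and let $z_b$ be the restriction of row $b$ to them. For each fixed $\eta\in(0,2-\sigma)$, with probability tending to one,
$$\|z_b\|_2\le\sigma+\eta\quad\text{for all }b\notin R,\qquad\max_b\langle z_b,y\rangle\ge\sigma\|y\|_2-\eta\quad\text{for all }y\in\Delta_{m+1}. \tag{A.1}$$
The first bound follows from the chi-square tail and a union bound. It holds before truncation at $2$, so truncation does not affect these columns. For the second bound, note that $\sum_jy(j)|Z_{bj}|\ge\sum_jy(j)Z_{bj}$. The maximum of the right side over $b$ is $(1+o(1))\|y\|_2\sqrt{2\ln N}$ in probability. A finite net of $\Delta_{m+1}$ makes this uniform in $y$.

Let $\alpha=(\sigma-1)/(2\sigma)$. Encode a reward vector $u$ by the opponent strategy with $y(i)=\alpha u(i)$ for $i\in[m]$ and $y(0)=1-\alpha\|u\|_1$. For each action $a$, choose $\pi(a)\in\arg\max_{i\in[m]}z_a(i)$. A learner for $A$ then gives a learner for the $m$-action problem, by playing $\pi(a)$ in place of $a$.

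Fix a hard sequence for this derived learner. For an action $a$ of mass $m_a>0$, let $\bar u_a$ and $\bar y_a$ be the averages of $u_t$ and $y_t$ with weights $x_t(a)$. Put
$$g_a=\max_i\bar u_a(i)-\bar u_a(\pi(a))\in[0,1].$$
The swap regret of the derived learner is at most $\sum_am_ag_a$, so this sum is at least $cT/\log^4T$.

We claim that, in the game $A$,
$$\max_b\mathrm{Reg}_T(a\to b)\ge m_a\big(\alpha^2g_a^2/4-2\eta\big). \tag{A.2}$$
If $a\in R$, this follows from (A.1) and $\sigma\|\bar y_a\|_2-1\ge\sigma(1-\alpha)-1\ge\alpha$.

If $a\notin R$, write $y=\bar y_a$, $z'=\sigma z_a/(\sigma+\eta)$ and $z^*=\sigma y/\|y\|_2$. Then $\|z'\|_2\le\sigma$ and $\|z'-z_a\|_2\le\eta$. Let $i$ maximize $\bar u_a$. We have $z'(\pi(a))\ge z'(i)$, whereas $z^*(i)-z^*(\pi(a))=\sigma\alpha g_a/\|y\|_2$. Hence
$$\|z'-z^*\|_2^2\ge\frac{\sigma^2\alpha^2g_a^2}{2\|y\|_2^2},\qquad\text{and so}\qquad\sigma\|y\|_2-\langle z',y\rangle\ge\frac{\|y\|_2}{2\sigma}\|z'-z^*\|_2^2\ge\frac{\alpha^2g_a^2}4 .$$
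Together with (A.1), this proves (A.2).

Finally, sum (A.2) over $a$ and use $\sum_am_ag_a^2\ge(\sum_am_ag_a)^2/T$. The swap regret in $A$ is at least $\alpha^2c^2T/(4\log^8T)-2\eta T$. Choosing $\eta$ small in terms of $T$ and $\sigma$ completes the proof. ∎
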